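# Sparse Nondegeneracy and Dimension-Free Nonsingularity of the FB System for Perturbed Convex Second-Order Cone Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a convex nonlinear second-order cone program with $r$ cones of bounded dimension, $O(r)$ variables, and bounded derivatives. The constraint map is deterministic. Only the linear cost and the right-hand side receive Gaussian noise, of a fixed but arbitrarily small total size. We study bounded Karush-Kuhn-Tucker points that satisfy a uniform strong second-order sufficient condition, which is automatic for a strongly convex objective. We prove that, except with probability exponentially small in $r$, every approximate linear dependence among the active constraints at such a point is concentrated on a small fraction of the cones. Hence three conditions are equivalent at bounded KKT points, with the same probability and with constants independent of the dimension: the second-order condition together with nondegeneracy on small sets of cones, nonsingularity of Clarke's Jacobian of the Fischer-Burmeister (FB) system on a ball, and strong regularity on a ball.

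## 1. Introduction

The canonically perturbed second-order cone programming (SOCP) problem is

$$\min_{\zeta\in\mathbb R^n,\ x\in\mathbb R^N}\ f(\zeta)+\langle c,\zeta\rangle\qquad\text{s.t.}\quad g(\zeta)+b-x=0,\quad x\in\mathcal K. \tag{1}$$

Here $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}\subset\mathbb R^N$ is a product of second-order cones. We allow $\mathcal K^1=\mathbb R_+$, so ordinary inequalities are included. With the FB function $\phi_{\rm FB}(x,y)=x+y-\sqrt{x^2+y^2}$, the Karush-Kuhn-Tucker (KKT) points $\omega=(\zeta,x,y)$ of (1) are the zeros of

$$E_{\rm FB}(\omega):=\begin{bmatrix}\nabla f(\zeta)+c-g'(\zeta)^Ty\\ g(\zeta)+b-x\\ \phi_{\rm FB}(x,y)\end{bmatrix}. \tag{2}$$

Pan, Bi, and Chen [1] considered local minimizers satisfying Robinson's constraint qualification. They proved that Clarke's Jacobian of the FB system is nonsingular exactly when the KKT point is strongly regular [2], and exactly when the strong second-order sufficient condition and constraint nondegeneracy [3] hold. This justifies the semismooth Newton method without strict complementarity.

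For a large problem, one also needs a bound on the inverse Jacobian and a radius on which it holds. Nondegeneracy is an obstacle even when $f$ is strongly convex, because it concerns an active set that is unknown and may be large. It holds generically [4, 5], but genericity gives no constants.

The probabilistic estimates that we know require a random constraint matrix. Examples are the analyses of feasibility condition numbers in [6, 7], the polynomial iteration bounds for random linear programs in [8], and the local stability analysis of the Gaussian Lasso in [9]. For a fixed matrix, restricted eigenvalue conditions give dimension-free rates for approximately sparse solutions [10]. Recent local convergence theorems for conic programs [11, 12] need no sparsity, but their constants depend on the instance. This leads to the following question: for which fixed constraint maps is the FB system typically well conditioned, however many constraints are active?

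We answer it for convex problems with cones of bounded dimension, $O(r)$ variables, and bounded derivatives (Assumption 2), when $(c,b)$ is Gaussian noise of fixed total size. The following statements hold with high probability at bounded KKT points satisfying a uniform second-order condition.

- Every approximate dependence among the active constraints is close to a sparse vector (Theorem 11). No rank or independence assumption is made on $g'$.
- Nondegeneracy therefore needs to be tested only on small sets of cones. This gives a dimension-free counterpart of the equivalence in [1] (Theorem 12).

Corollary 13 applies this to symmetric positive semidefinite complementarity problems with a Slater margin. If the small principal submatrices of a fixed matrix are well conditioned, then noise in the constant term makes the projected gradient method converge at a dimension-free linear rate. No sparsity of the solution is needed.

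The proof shows that the active set is contained in a randomly thinned copy of a larger set with few approximate dependences. The thinning destroys every dependence that is spread over many cones.

Several tools are borrowed. Jacobian formulas for the law of a perturbed minimizer appear in statistics [13]. Lemma 9 is a Hubbard-Stratonovich transformation, used as in [14]. Lemma 10 rests on determinantal measures [15]. The separation of nearly sparse from spread vectors follows random matrix theory [16]. Our deterministic estimates start from the contraction property in [1, Lemma 4].

Throughout, $v_j\in\mathbb R^{n_j}$ is the $j$th block of $v\in\mathbb R^N$, $\|\cdot\|$ is the Euclidean or spectral norm, and $|v|_1:=\sum_j\|v_j\|$. A vector is *$s$-sparse* if it has at most $s$ nonzero blocks. The projection onto $\mathcal K$, or onto one factor, is $\Pi$. For a linear map $A$ and a subspace $Y$, ${\rm vol}(A|Y)$ is the product of the $\dim Y$ singular values of the restriction of $A$ to $Y$.

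## 2. Preliminary Results

In a single block, the Jordan product of $x=(x_1,x_2)$ and $y=(y_1,y_2)$ in $\mathbb R\times\mathbb R^{n_j-1}$ is $x\circ y=(\langle x,y\rangle,\,x_1y_2+y_1x_2)$, with identity $e=(1,0)$. The spectral factorization is

$$x=\lambda_1u^{(1)}+\lambda_2u^{(2)},\qquad \lambda_i=x_1+(-1)^i\|x_2\|,\qquad u^{(i)}=\tfrac12\big(1,(-1)^i\tilde x_2\big),$$

where $\tilde x_2$ is a unit vector with $x_2=\|x_2\|\tilde x_2$. If $n_j=1$, we put $\lambda_1=x$ and $u^{(1)}=1$, and omit the second term. On $\mathbb R^N$ all operations act blockwise. We write $L_xy=x\circ y$ and $w(x,y)=\sqrt{x^2+y^2}$. A pair $(x,y)$ is *complementary* if $x,y\in\mathcal K$ and $\langle x,y\rangle=0$.

The following facts are standard; see [1, Section 2 and Corollary 10] and [17].

**Property 1.**

(a) In each block, $L_x$ is symmetric. It has eigenvalue $\lambda_i$ on $u^{(i)}$ and eigenvalue $(\lambda_1+\lambda_2)/2$ on the orthogonal complement of these vectors. Hence $\|L_{x_j}\|\le\sqrt2\|x_j\|$ and $|x\circ v|_1\le\sqrt2\|x\|\|v\|$.

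(b) The complementary pairs are exactly $(x,y)=(\Pi(z),\Pi(-z))$, with $z=x-y$. Such $x,y$ share their spectral vectors, and $w(x,y)=x+y$. If $z$ has no zero spectral value, then $V:=\Pi'(z)=L_{x+y}^{-1}L_x$ is symmetric, and

$$0\preceq V\preceq I,\qquad \ker V=\ker L_x,\qquad L_y=L_{x+y}(I-V).$$

(c) The map $w$ is Lipschitz and is differentiable exactly where $w\in{\rm int}\,\mathcal K$. There $w'=L_w^{-1}[L_x\ \ L_y]$ and $\|w'\|\le1$. In particular, $w$ is nonexpansive.

**Assumption 2.** For a constant $\Lambda\ge2$, the following hold.

(a) $n\le\Lambda r$, and $n_j\le\Lambda$ for every $j$.

(b) $f$ and $g$ are twice continuously differentiable on $\mathbb R^n$, $f$ is convex, and $-\langle y,g(\cdot)\rangle$ is convex for every $y\in\mathcal K$.

(c) On the ball $\|\zeta\|\le2\Lambda$, the derivatives $\nabla^2f$, $g'$, and $g''$ have norm at most $\Lambda$, and $\nabla^2f$ and $g''$ are $\Lambda$-Lipschitz. Here $\|g''\|=\max_{\|y\|=1}\|\nabla^2\langle y,g\rangle\|$.

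Assumption 2 is in force from now on. The Hessian of the Lagrangian is

$$H(\zeta,y)=\nabla^2f(\zeta)+\sum_jH_j(y_j),\qquad H_j(y_j):=-\nabla^2\langle y_j,g_j\rangle(\zeta),$$

and every term is positive semidefinite when $y\in\mathcal K$. The saddle points $(\zeta,y)$ of the Lagrangian form a convex set, so the set of KKT points is connected.

**Definition 3.** Let $\bar\omega=(\bar\zeta,\bar x,\bar y)$ be a KKT point, $B=g'(\bar\zeta)$, and $H=H(\bar\zeta,\bar y)$. For $\gamma\in(0,1]$, consider the following conditions.

- $({\rm S}_\gamma)$: $\langle\xi,H\xi\rangle^{1/2}+|\bar y\circ B\xi|_1\ge\gamma\|\xi\|$ for all $\xi\in\mathbb R^n$.
- $({\rm N}_\gamma)$: $\|B^Tv\|+|\bar x\circ v|_1\ge\gamma\|v\|$ for all $v\in\mathbb R^N$.
- $({\rm N}^{\rm sp}_\gamma)$: the same inequality holds for all $\gamma r$-sparse $v$.
- $({\rm F}_\gamma)$: every matrix in the convex hull of $\bigcup_{\|\omega-\bar\omega\|<\gamma}\partial E_{\rm FB}(\omega)$ has least singular value at least $\gamma$, where $\partial$ denotes Clarke's Jacobian.
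- $({\rm R}_\gamma)$: for all parameters within distance $\gamma$ of $(c,b)$, problem (1) has exactly one KKT point, and this point is a $\gamma^{-1}$-Lipschitz function of the parameters.

Each condition becomes weaker as $\gamma$ decreases. They are quantitative forms of the conditions in [1]. Since $\ker L_{\bar x}$ is the orthogonal complement of the lineality space of the tangent cone at $\bar x$, nondegeneracy means that $({\rm N}_\gamma)$ holds for some $\gamma$. For convex problems, the strong second-order sufficient condition of [1] excludes exactly the $\xi\ne0$ with $H\xi=0$ and $\bar y\circ B\xi=0$. Condition $({\rm R}_\gamma)$ is strong regularity with a stated radius and modulus.

Note that $({\rm S}_\gamma)$ holds if $\nabla^2f\succeq\gamma^2I$. Also, $({\rm N}^{\rm sp}_\gamma)$ holds if $\|B^Tv\|\ge\gamma\|v\|$ for all $\gamma r$-sparse $v$. Neither of these sufficient conditions involves the active set.

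The next lemma turns a vector with small $|\bar x\circ v|_1$ into a direction in which the multiplier of a nearby point can move freely.

**Lemma 4.** *Let $(\bar x,\bar y)$ be complementary, $v\in\mathbb R^N$, and $\vartheta=|\bar x\circ v|_1$. There are a vector $v'$ and a vector $x'$, obtained from $\bar x$ by setting some spectral values to zero, such that*

$$x'\circ v'=0,\qquad\|x'-\bar x\|^2\le2\vartheta,\qquad\|v'-v\|^2\le3\vartheta.$$

*Moreover, there are $y'$ arbitrarily close to $\bar y$ such that $(x',y'+tv')$ is complementary for all small $|t|$.*

*Proof.* Let $\bar x_j=\lambda_1u^{(1)}+\lambda_2u^{(2)}$ and $\vartheta_j=\|\bar x_j\circ v_j\|$. Split $v_j=v^1+v^\perp$ into its components along and orthogonal to $u^{(1)}$. By Property 1(a), $\lambda_1\|v^1\|\le\vartheta_j$ and $\lambda_2\|v^\perp\|\le2\vartheta_j$. For small $\epsilon>0$, use the first rule that applies:

$$(x_j',v_j',y_j')=\begin{cases}(0,\ v_j,\ \bar y_j+\epsilon e)&\text{if }n_j\ge2\text{ and }\lambda_2\le\|v^\perp\|,\\ (\lambda_2u^{(2)},\ v^1,\ \bar y_j+\epsilon u^{(1)})&\text{if }\lambda_1\le\|v^1\|,\\ (\bar x_j,\ 0,\ \bar y_j)&\text{otherwise.}\end{cases}$$

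In the first case, $\|\bar x_j\|^2\le\lambda_2^2\le2\vartheta_j$. In the other two, $\|v^\perp\|^2\le2\vartheta_j$. In addition, $\lambda_1^2\le\vartheta_j$ in the second case and $\|v^1\|^2\le\vartheta_j$ in the third. Summing over $j$ gives the estimates. The remaining claims follow from the formulas and $\langle x'_j,\bar y_j\rangle=0$. $\square$

## 3. Clarke's Jacobian on a Ball

This section is deterministic. We first relate all FB Jacobians on a ball to the complementary pair at its center.

**Lemma 5.** *Let $(\bar x,\bar y)$ be complementary and $\bar w=\bar x+\bar y$. Let $A$ belong to the closed convex hull of the derivatives $w'(x,y)$ with $\|(x,y)-(\bar x,\bar y)\|<\rho$. For $\|(h,k)\|\le1$, put*

$$\delta=h+k-A(h,k),\qquad s=\big(\|(h,k)\|^2-\|A(h,k)\|^2\big)^{1/2}.$$

*Then, with an absolute constant $C_0$,*

$$|\bar x\circ k|_1+|\bar y\circ h|_1\le C_0\big(\rho+\|\bar w\|(s+\|\delta\|)\big).$$

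*Proof.* In each block, let $p$ be the sum of the common spectral vectors on which $\bar x$ is positive. Then $p\circ\bar x=\bar x$, $p\circ\bar y=0$, $\|L_p\|\le1$, and $L_p$ commutes with $L_{\bar x}$ and $L_{\bar y}$.

Take any $a$ with $\max_j\|a_j\|\le1$, and set $D=L_aL_p-L_pL_a$, so that $\|D\|\le3$. In each block, $D={\rm diag}(0,\,a_2p_2^T-p_2a_2^T)$. Hence $\exp(tD)$ preserves $\mathcal K$ and the Jordan product, and $w(\exp(tD)x,\exp(tD)y)=\exp(tD)w(x,y)$. For $A=w'(x,y)$, Property 1(c) and differentiation in $t$ give

$$A^T(a\circ w)=(a\circ x,\,a\circ y),\qquad A(Dx,Dy)=Dw.$$

Since $\|A\|\le1$ and $\|w-\bar w\|\le\rho$, it follows that

$$\|A^T(a\circ\bar w)-(a\circ\bar x,a\circ\bar y)\|\le3\rho,\qquad\|A(D\bar x,D\bar y)-D\bar w\|\le6\rho. \tag{3}$$

These inequalities pass to the closed convex hull.

Put $u=\bar y\circ h+\bar x\circ k$. Pairing the first inequality with $(h,k)$ yields $|\langle a,u-\bar w\circ\delta\rangle|\le3\rho$. Maximizing over $a$, we get

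$$|u|_1\le3\rho+\sqrt2\|\bar w\|\|\delta\|. \tag{4}$$

Next let $d=A(h,k)$. Then $\|A^Td-(h,k)\|^2=\|A^Td\|^2-2\|d\|^2+\|(h,k)\|^2\le s^2$. Pair the second inequality of (3) with $d$, and replace $A^Td$ by $(h,k)$ and $d$ by $h+k$. This gives

$$|\langle h,D\bar y\rangle+\langle k,D\bar x\rangle|\le6\rho+3\|\bar w\|(s+\|\delta\|).$$

Since $D\bar x=(I-L_p)L_{\bar x}a$ and $D\bar y=-L_pL_{\bar y}a$, the left side equals $|\langle a,\bar x\circ k-L_pu\rangle|$. Maximizing over $a$ and using (4) bounds $|\bar x\circ k|_1$. Finally, $\bar y\circ h=u-\bar x\circ k$. $\square$

**Proposition 6.** *For every $\eta\in(0,1]$ there is $\gamma=\gamma(\Lambda,\eta)>0$ with the following property. At a KKT point with $\|\bar\omega\|\le\Lambda$, if one of the statements*

*(i) (S) and (N), (ii) (F), (iii) (R)*

*holds with constant $\eta$, then all three hold with constant $\gamma$.*

*Proof.* In this proof, $C$ denotes constants depending only on $\Lambda$.

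(i)$\Rightarrow$(ii). Let $W$ be a convex combination of Clarke Jacobians taken at distance less than $\rho\le1$ from $\bar\omega$. Let $(\xi,h,k)$ be a unit vector, and suppose $\beta:=\|W(\xi,h,k)\|+\rho\le1$. The last component of $W(\xi,h,k)$ is a vector $\delta$ as in Lemma 5. By Assumption 2(c),

$$\|H\xi-B^Tk\|+\|B\xi-h\|+\|\delta\|\le C\beta.$$

Thus $\langle h,k\rangle\ge\langle\xi,H\xi\rangle-C\beta$. Since $s^2\le-2\langle h,k\rangle+3\|\delta\|$, we obtain $s^2+2\langle\xi,H\xi\rangle\le C\beta$. Lemma 5 now gives $|\bar x\circ k|_1+|\bar y\circ B\xi|_1\le C\sqrt\beta$.

By $({\rm S}_\eta)$, $\|\xi\|+\|h\|\le C\sqrt\beta/\eta$. Then $({\rm N}_\eta)$ gives $\|k\|\le C\sqrt\beta/\eta^2$. Since $(\xi,h,k)$ is a unit vector, $\beta\ge\eta^4/C$. Taking $\rho=\eta^4/(2C)$ proves $({\rm F}_\rho)$.

(ii)$\Rightarrow$(iii). By the mean value theorem [18, Proposition 2.6.5],

$$\|E_{\rm FB}(\omega)-E_{\rm FB}(\omega')\|\ge\eta\|\omega-\omega'\| \tag{5}$$

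on the open ball of radius $\eta$ about $\bar\omega$. A change of parameters adds a constant vector $\Delta$ to $E_{\rm FB}$. If $\|\Delta\|\le\eta^2/5$, then $\|E_{\rm FB}+\Delta\|^2$ attains its minimum over the closed ball of radius $\eta/2$ at an interior point. By the chain rule [18, Theorem 2.6.6], $W^T(E_{\rm FB}+\Delta)=0$ there for some $W\in\partial E_{\rm FB}$. Hence this point is a KKT point of the new problem. It is isolated by (5), and so unique by connectedness. Lipschitz continuity follows from (5).

(iii)$\Rightarrow$(i). Let $v$ be a unit vector with $\vartheta:=\|B^Tv\|+|\bar x\circ v|_1\le1$, and apply Lemma 4. For small $t$, the point $(\bar\zeta,x',y'+tv')$ is a KKT point for the parameters

$$\big(B^T(y'+tv')-\nabla f(\bar\zeta),\ x'-g(\bar\zeta)\big).$$

Up to an arbitrarily small error, these lie within $C\sqrt\vartheta$ of $(c,b)$. They move with speed at most $C\sqrt\vartheta$, while the KKT point moves with speed at least $1-2\sqrt\vartheta$. Thus $({\rm R}_\eta)$ forces $\sqrt\vartheta\ge\eta/C$.

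Now let $\xi$ be a unit vector with $\vartheta:=\langle\xi,H\xi\rangle^{1/2}+|\bar y\circ B\xi|_1\le1$. Apply Lemma 4 to $v=B\xi$, with $\bar x$ and $\bar y$ interchanged. The points $(\bar\zeta+t\xi,x'+tv',y')$ are KKT points for parameters that are close to $(c,b)$ in the same sense. At $t=0$ these parameters have velocity $(-H(\bar\zeta,y')\xi,\ v'-B\xi)$, of norm at most $C\sqrt\vartheta$. Again $\sqrt\vartheta\ge\eta/C$. $\square$

## 4. Distribution of the KKT Point

From now on, the entries of $(c,b)$ are independent $N(0,\sigma^2/r)$ variables, where $\sigma\in(0,1]$ is fixed. Their joint density is denoted by $\varphi$. Nonzero means can be absorbed into $f$ and $g$.

For $z\in\mathbb R^N$, put $x=\Pi(z)$, $y=\Pi(-z)$, $V=\Pi'(z)$, and $B=g'(\zeta)$. Define

$$\Psi(\zeta,z)=\big(B^Ty-\nabla f(\zeta),\ x-g(\zeta)\big),\qquad J(\zeta,z)=\begin{bmatrix}H(\zeta,y)&B^T(I-V)\\-B&V\end{bmatrix}.$$

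The KKT points correspond to the points of $\Psi^{-1}(c,b)$ through $\bar z=\bar x-\bar y$, and $\|(\bar\zeta,\bar z)\|=\|\bar\omega\|$.

**Lemma 7.** *Almost surely there is at most one KKT point. On the event that it exists, $(\bar\zeta,\bar z)$ has the subprobability density $|\det J|\,\varphi(\Psi)$. In particular, almost surely $\bar z$ has no zero spectral value.*

*Proof.* The map $\Psi$ is locally Lipschitz, and $|\det\Psi'|=|\det J|$ almost everywhere. For each Borel set $X$, the area formula [19, Section 3.3] gives

$$\mathbb E\,\#\big(\Psi^{-1}(c,b)\cap X\big)=\int_X|\det J|\,\varphi(\Psi).$$

The integral is finite for bounded $X$, so the fiber is almost surely countable. Being connected, it has at most one point. $\square$

**Lemma 8.** *There is $C_1=C_1(\Lambda,\sigma)$, and for each $\varepsilon>0$ there is $\tau=\tau(\Lambda,\sigma,\varepsilon)>0$, such that the following holds except with probability $2\exp(-r)$. If a KKT point with $\|\bar\omega\|\le\Lambda$ exists, then*

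*(a) ${\rm vol}(B^T|\ker V)\ge\exp(-C_1r)$;*

*(b) at most $\varepsilon r$ blocks of $\bar z$ have a spectral value in $[-\tau/\sqrt r,\tau/\sqrt r]$.*

*Proof.* Let $\varphi_0$ be the density of $N(0,I/r)$ on $\mathbb R^{n+N}$, and let $C$ depend only on $\Lambda$ and $\sigma$. On the ball $\|(\zeta,z)\|\le\Lambda$ we have $\varphi(\Psi)\le\sup\varphi\le\exp(Cr)\varphi_0$ and $\|J\|\le C$. Since $J(0,t)=(B^Tt,0)$ for $t\in\ker V$, Hadamard's inequality gives $|\det J|\le\exp(Cr)\,{\rm vol}(B^T|\ker V)$. Integrating the density of Lemma 7 proves (a).

The same bounds show that this density is at most $\exp(Cr)\varphi_0$ on the ball. Under $\varphi_0$ the blocks are independent. Conditioning on all but the first coordinate of a block shows that it has a spectral value in the stated interval with probability at most $2\tau$. Thus (b) fails with probability at most $\exp(Cr)2^r(2\tau)^{\varepsilon r}$. This is at most $\exp(-r)$ for small $\tau$. $\square$

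An auxiliary variable removes the interaction between the blocks in $\varphi(\Psi)$. Let $b'$ be an independent copy of $b$. On the event that a KKT point with $\|\bar\zeta\|\le\Lambda$ exists, define

$$R=(\Lambda^2I-BB^T)^{1/2},\quad a=R\bar y+b',\quad\hat x=g(\bar\zeta),\quad\hat y=\Lambda^{-2}\big(B\nabla f(\bar\zeta)+Ra\big).$$

The vectors $\hat x,\hat y$ are functions of $(\bar\zeta,a)$, and the KKT equations give

$$\hat x=\bar x-b,\qquad\hat y=\bar y+\Lambda^{-2}(Rb'-Bc). \tag{6}$$

**Lemma 9.** *Given $(\bar\zeta,a)$, the density of $\bar z$ is proportional to $|\det J(\bar\zeta,z)|\prod_j\nu_j(z_j)$, where $\nu_j$ is the probability density proportional to*

$$\exp\Big(-\frac r{2\sigma^2}\big(\|\Pi(z_j)-\hat x_j\|^2+\Lambda^2\|\Pi(-z_j)-\hat y_j\|^2\big)\Big).$$

*Proof.* By Lemma 7, the joint density of $(\bar\zeta,\bar z,a)$ is proportional to

$$|\det J|\exp\Big(-\frac r{2\sigma^2}\big(\|x-g(\zeta)\|^2+\|B^Ty-\nabla f(\zeta)\|^2+\|a-Ry\|^2\big)\Big).$$

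Since $BB^T+R^2=\Lambda^2I$, the last two squares add up to $\Lambda^2\|y-\hat y\|^2$ plus a function of $(\zeta,a)$. $\square$

The blocks are still coupled through the determinant. A second auxiliary variable, a random set, will remove this coupling for suitable binary choices.

**Lemma 10.** *Let $\mathcal I$ be the disjoint union of finite sets $\mathcal I_j$, $j\in F$, where $F$ is finite. Let $\Gamma$ be a positive semidefinite matrix indexed by $\mathcal I$, with $\|\Gamma\|\le L$ and rank at most $n$. Let $\alpha_i,\beta_i\in[0,1]$ and $p\in(0,1)$.*

*For $\chi\in\{0,1\}^F$, define diagonal matrices $\alpha^\chi,\beta^\chi$ whose entries at $i\in\mathcal I_j$ are $(\alpha_i,\beta_i)$ if $\chi_j=1$ and $(1,0)$ if $\chi_j=0$. Suppose that $\chi$ is random, with probabilities proportional to*

$$\det(\alpha^\chi+\Gamma\beta^\chi)\prod_{j\in F}p^{1-\chi_j}(1-p)^{\chi_j}. \tag{7}$$

*Then $\chi$ can be coupled with a random set $S\subset\mathcal I$ so that*

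*(a) $|S|\le n$, and $S$ contains every $i$ with $\alpha^\chi_i=0$;*

*(b) given $S$, the $\chi_j$ are independent, and $\mathbb P(\chi_j=0\mid S)\ge p(1+L)^{-|S\cap\mathcal I_j|}$;*

*(c) $\mathbb P(Q\subset S)\le p^{-|F|}(1+L)^n\det(\Gamma_{QQ}/L)$ for every $Q\subset\mathcal I$.*

*Proof.* Since $0\preceq\Gamma/L\preceq I$, there is a probability measure $\mu$ on the subsets of $\mathcal I$ with $\mu\{S\supset Q\}=\det(\Gamma_{QQ}/L)$ for all $Q$ [15, Section 8]. By the rank bound, it is supported on sets of size at most $n$. Expansion in principal minors gives

$$\det(\alpha^\chi+\Gamma\beta^\chi)=\sum_Q\det\Gamma_{QQ}\prod_{i\in Q}\beta_i^\chi\prod_{i\notin Q}\alpha_i^\chi=\sum_S\mu(S)\prod_{i\in\mathcal I}\big(\alpha_i^\chi+L\beta_i^\chi\mathbf 1_{i\in S}\big).$$

Put $\pi_j(S)=\prod_{i\in\mathcal I_j}(\alpha_i+L\beta_i\mathbf 1_{i\in S})$, so that $\pi_j(S)\le(1+L)^{|S\cap\mathcal I_j|}$. Give the pair $(S,\chi)$ the weight

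$$\mu(S)\prod_{j:\chi_j=0}p\prod_{j:\chi_j=1}(1-p)\pi_j(S).$$

Summing over $S$ recovers (7), and (a) and (b) follow from the product form. The total weight is at least $p^{|F|}$, the contribution of $\chi=0$. The weight of $S$, summed over $\chi$, is at most $\mu(S)(1+L)^n$. This proves (c). $\square$

## 5. Nonsingularity Conditions

We can now show that approximate degeneracy is sparse.

**Theorem 11.** *For $\Lambda\ge2$ and $\sigma,\eta\in(0,1]$, there is $\gamma=\gamma(\Lambda,\sigma,\eta)>0$ with the following property. Let Assumption 2 hold, and let $(c,b)\sim N(0,\sigma^2I/r)$. Then, with probability at least $1-\gamma^{-1}\exp(-\gamma r)$, the following is true at every KKT point satisfying $\|\bar\omega\|\le\Lambda$ and $({\rm S}_\eta)$. Each unit vector $v$ with*

$$\|B^Tv\|+|\bar x\circ v|_1\le\gamma \tag{8}$$

*lies within distance $\eta$ of an $\eta r$-sparse vector.*

*Proof.* All constants depend only on $\Lambda,\sigma,\eta$. A small $\varepsilon$ will be chosen in Step 4, and the constants $C_1,C_2,C_3$ do not depend on it. By decreasing $\gamma$, we may assume that $r$ is large.

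Let $\Omega$ be the event that a KKT point exists, $\|\bar\omega\|\le\Lambda$, $({\rm S}_\eta)$ holds, both conclusions of Lemma 8 hold, and $\|b\|,\|b'\|,\|c\|\le2\Lambda$. By Lemma 8 and Gaussian concentration, imposing the last two requirements discards probability at most $5\exp(-r)$. On $\Omega$, (6) gives $\|\hat x\|,\|\hat y\|\le3\Lambda$.

Set $T=7\Lambda/\sqrt\eta$. Call block $j$ *moderate* if $\|\hat x_j\|,\|\hat y_j\|,\|\bar z_j\|\le T/\sqrt r$. On $\Omega$, at most $19\Lambda^2r/T^2\le\eta r/2$ blocks are not moderate.

Choose an integer $m$ so large that $\iota:=T\sqrt{2/m}$ satisfies

$$\sqrt{\Lambda\iota}+\sqrt2\Lambda\iota\le\eta/2. \tag{9}$$

Partition the blocks deterministically into $m$ groups of size at most $2r/m$. Fix one group, and let $F$ be the set of its moderate blocks. Put $\eta_1=\eta/(4m)$ and $\kappa=\eta/(2\sqrt m)$.

*Claim.* On $\Omega$, apart from an event of exponentially small probability, each unit vector $v$ satisfying (8) has the following property. After at most $2\eta_1r$ blocks are removed from $F$, the restriction of $v$ to the rest of $F$ has norm at most $2\kappa$.

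The claim, applied to all $m$ groups, proves the theorem. Indeed, outside at most $\eta r/2+2m\eta_1r=\eta r$ blocks, $v$ then has norm at most $2\kappa\sqrt m=\eta$. We prove the claim in five steps.

*Step 1: two candidates in each block of $F$.* Let $\mathbb B_j=\{\|z_j\|\le T/\sqrt r\}$ and

$$O_j=\{z_j\in\mathbb B_j:\lambda_1(z_j)\ge1/\sqrt r\}.$$

The set $O_j$ occupies at least a constant fraction of $\mathbb B_j$. For $j\in F$, the density $\nu_j$ varies on $\mathbb B_j$ by a factor of at most $\exp(4\Lambda^2T^2/\sigma^2)$. Hence, for a constant $p\in(0,1)$,

$$\nu_j(\,\cdot\mid\mathbb B_j)=p\,\nu_j^0+(1-p)\,\nu_j^1,$$

where $\nu_j^0$ is uniform on $O_j$ and $\nu_j^1$ is a probability density on $\mathbb B_j$.

Condition on $(\bar\zeta,a)$, on $F$, and on $(\bar z_j)_{j\notin F}$. By Lemma 9, we may enlarge the probability space so that $\bar z_j=z_j^{\chi_j}$ for $j\in F$. Here the conditional law of $(z_j^0,z_j^1,\chi_j)_{j\in F}$ is the product of the measures $\nu_j^0\otimes\nu_j^1\otimes{\rm Bernoulli}(1-p)$, reweighted by $|\det J|$.

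Let $\mathcal G$ be the $\sigma$-field generated by the conditioning variables and all the candidates $z_j^0,z_j^1$. Given $\mathcal G$, the law of $\chi$ is proportional to

$$|\det J(\chi)|\prod_{j\in F}p^{1-\chi_j}(1-p)^{\chi_j}, \tag{10}$$

where $J(\chi)$ is $J$ evaluated at the selected candidates.

*Step 2: reduction to Lemma 10.* A subscript $*$ denotes restriction to the blocks outside $F$. Put

$$H_*=\nabla^2f(\bar\zeta)+\sum_{j\notin F}H_j(\bar y_j),\qquad J_*=\begin{bmatrix}H_*&B_*^T(I-V_*)\\-B_*&V_*\end{bmatrix}.$$

On $\Omega$ the following conditions hold, the last one for all $\xi$:

$$\|\bar z_*\|\le\Lambda,\quad{\rm vol}(B_*^T|\ker V_*)\ge\exp(-C_2r),\quad\langle\xi,H_*\xi\rangle^{1/2}+|\bar y_*\circ B_*\xi|_1\ge\tfrac\eta2\|\xi\|. \tag{11}$$

The volume bound follows from Lemma 8(a), since passing to a subspace decreases the volume by a factor of at most $\Lambda^N$. The last bound follows from $({\rm S}_\eta)$, (9), and $\|\bar y_F\|\le\iota$. The event (11) belongs to $\mathcal G$. We work conditionally on $\mathcal G$, on this event.

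Suppose that $J_*(\xi,t)=(u,0)$. Then $B_*\xi=V_*t$, and

$$\langle u,\xi\rangle=\langle\xi,H_*\xi\rangle+\langle t,V_*(I-V_*)t\rangle. \tag{12}$$

By Property 1,

$$|\bar y_*\circ B_*\xi|_1\le\sqrt2\Lambda\|V_*(I-V_*)t\|\le\Lambda\langle t,V_*(I-V_*)t\rangle^{1/2}.$$

Thus (11) and (12) give $\|\xi\|\le L_0\|u\|$, where $L_0=16\Lambda^2/\eta^2$. If $u=0$, then $\xi=0$, $t\in\ker V_*$, and $B_*^Tt=0$, so $t=0$ by the volume bound. Hence $J_*$ is invertible.

The map $G:u\mapsto\xi$ is symmetric and positive semidefinite, by the bilinear version of (12). It has norm at most $L_0$ and vanishes on $B_*^T\ker V_*$. Therefore

$$0\preceq G\preceq L_0P, \tag{13}$$

where $P$ is the orthogonal projection onto $(B_*^T\ker V_*)^\perp$.

For $j\in F$, form an index set $\mathcal I_j$ with two kinds of indices.

- *Constraint indices* label an orthonormal eigenbasis $q_i$ of $\Pi'(z_j^1)$, regarded as vectors in $\mathbb R^N$. Let $\alpha_i$ be the eigenvalue, $\beta_i=1-\alpha_i$, and $u_i=B^Tq_i$.
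- *Curvature indices* label the terms of a decomposition $H_j(\Pi(-z_j^1))=\sum_iu_iu_i^T$. For these, let $\alpha_i=\beta_i=1$.

Summing over all indices, we have $\sum_iu_iu_i^T\preceq(\Lambda^2+\Lambda\iota)I\preceq2\Lambda^2I$. Hence the matrix $\Gamma=(\langle u_i,Gu_l\rangle)_{i,l}$ has rank at most $n$ and norm at most $L:=2\Lambda^2L_0$. Moreover,

$$|\det J(\chi)|=|\det J_*|\,\det(\alpha^\chi+\Gamma\beta^\chi). \tag{14}$$

To check (14), note that $\chi_j=0$ gives $V_j=I$ and $\bar y_j=0$. Suppose first that all $\alpha_i$ are positive, and take the Schur complement of the blocks $V_j$, $j\in F$. This produces the factor $\det\alpha^\chi$ and replaces $H_*$ in $J_*$ by $H_*+\sum_i(\beta_i^\chi/\alpha_i^\chi)u_iu_i^T$. The matrix determinant lemma then gives (14). The general case follows by continuity.

By (10) and (14), Lemma 10 applies. Let $S$ be the random set that it provides.

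*Step 3: a small set of candidates for $v$.* Let $Q$ be the set of constraint indices in $S$, and put

$$Y=\ker V_*\oplus{\rm span}\{q_i:i\in Q\}.$$

This subspace is determined by $\mathcal G$ and $S$. By Lemma 10(a), it contains $\ker V=\ker L_{\bar x}$. From (11) and (13),

$${\rm vol}(B^T|Y)^2={\rm vol}(B_*^T|\ker V_*)^2\det(\langle u_i,Pu_l\rangle)_{i,l\in Q}\ge\exp(-2C_2r)\det(\Gamma_{QQ}/L).$$

There are at most $2^N$ possible sets $Q$. Apply Lemma 10(c) to those for which $\det(\Gamma_{QQ}/L)$ is smaller than $\exp(-r)2^{-N}p^r(1+L)^{-n}$. It follows that, except with conditional probability $\exp(-r)$,

$${\rm vol}(B^T|Y)\ge\exp(-C_3r). \tag{15}$$

Assume (15), and choose $t_0\in(0,1)$ with $t_0^\varepsilon\Lambda^\Lambda<\exp(-C_3)$. Since $\|B\|\le\Lambda$, the restriction of $B^T$ to $Y$ has at most $\varepsilon r$ singular values below $t_0$.

For each set $Z$ of at most $2\varepsilon r$ blocks, let $\mathbb R^Z$ be the space of vectors supported on $Z$. Let $Y_Z$ be the span of the right singular vectors of $B^T|(Y+\mathbb R^Z)$ with singular value below $t_0$. By interlacing, $\dim Y_Z\le3\Lambda\varepsilon r$. By construction,

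$${\rm dist}(v',Y_Z)\le\|B^Tv'\|/t_0\qquad(v'\in Y+\mathbb R^Z). \tag{16}$$

Set $p_1=p(1+L)^{-\Lambda/\eta_1}$ and $\theta=\kappa p_1\eta_1/8$. Let $\mathcal W$ be the union, over $Z$, of $\theta$-nets of the unit balls of the spaces $Y_Z$. The nets can be chosen as functions of $\mathcal G$ and $S$, with

$$|\mathcal W|\le(2/\varepsilon)^{2\varepsilon r}(3/\theta)^{3\Lambda\varepsilon r}.$$

*Step 4: thinning.* Fix $\varepsilon\in(0,1/2)$ so small that this bound is at most $\exp(p_1\eta_1r/16)$. This fixes $t_0$ and the constant $\tau$ of Lemma 8. Let

$$F'=\{j\in F:|S\cap\mathcal I_j|\le\Lambda/\eta_1\}.$$

Since $|S|\le\Lambda r$, we have $|F\setminus F'|\le\eta_1r$. For $\hat v\in\mathcal W$, put

$$U(\hat v)=\{j\in F':\|\hat v_j\|\ge\kappa/\sqrt r\}.$$

Given $\mathcal G$ and $S$, these sets are fixed. By Lemma 10(b), the events $\chi_j=0$, $j\in F'$, are then independent, each with probability at least $p_1$. Chernoff's inequality bounds the failure probability of the implication

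$$|U(\hat v)|\ge\eta_1r\quad\Longrightarrow\quad\sum_{j\in F:\chi_j=0}\|\hat v_j\|\ge\frac{p_1\eta_1r}2\cdot\frac\kappa{\sqrt r}=4\theta\sqrt r \tag{17}$$

by $\exp(-p_1\eta_1r/8)$. Hence (17) holds for all $\hat v\in\mathcal W$, except with conditional probability $\exp(-p_1\eta_1r/16)$.

*Step 5: proof of the claim.* Suppose that $\Omega$, (15), and (17) hold, and let $v$ be a unit vector satisfying (8). Take $x',v'$ from Lemma 4, and put $Z=\{j:x'_j\ne\bar x_j\}$. In each block of $Z$, a positive spectral value of $\bar z_j$ has been removed. Such a block either is counted in Lemma 8(b) or has $\|x_j'-\bar x_j\|^2\ge\tau^2/(2r)$. Thus, for small $\gamma$,

$$|Z|\le\varepsilon r+4\gamma r/\tau^2\le2\varepsilon r.$$

Since $x'\circ v'=0$, we have $v'\in\ker L_{\bar x}+\mathbb R^Z\subset Y+\mathbb R^Z$. Also, $\|v-v'\|\le\sqrt{3\gamma}$ and $\|B^Tv'\|\le\gamma+\Lambda\sqrt{3\gamma}$. For small $\gamma$, (16) gives ${\rm dist}(v,Y_Z)\le\theta$. Hence $\|v-\hat v\|\le2\theta$ for some $\hat v\in\mathcal W$.

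If $j\in F$ and $\chi_j=0$, then $\bar x_j\in O_j$, so $\|v_j\|\le\sqrt r\|\bar x_j\circ v_j\|$. Taking $\gamma\le\theta$, we obtain

$$\sum_{j\in F:\chi_j=0}\|\hat v_j\|\le(\gamma+2\theta)\sqrt r\le3\theta\sqrt r.$$

By (17), $|U(\hat v)|<\eta_1r$. On $F'\setminus U(\hat v)$, the vector $v$ has norm at most $\kappa+2\theta\le2\kappa$. This proves the claim and the theorem. $\square$

The main equivalence follows.

**Theorem 12.** *For $\Lambda\ge2$ and $\sigma,\eta\in(0,1]$, there is $\gamma=\gamma(\Lambda,\sigma,\eta)>0$ with the following property. Let Assumption 2 hold, and let $(c,b)\sim N(0,\sigma^2I/r)$. With probability at least $1-\gamma^{-1}\exp(-\gamma r)$, at every KKT point with $\|\bar\omega\|\le\Lambda$, if one of the following holds with constant $\eta$, then all of them hold with constant $\gamma$.*

*(a) The second-order condition (S) and sparse nondegeneracy $({\rm N}^{\rm sp})$.*

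*(b) The second-order condition (S) and nondegeneracy (N).*

*(c) Uniform nonsingularity (F) of Clarke's Jacobian of the FB system.*

*(d) Uniform strong regularity (R).*

*Proof.* Proposition 6 covers (b), (c), and (d), and (b) implies (a). Assume (a), and apply Theorem 11 with $\eta'=\eta/(10\Lambda)$ in place of $\eta$. We may take $\gamma\le\eta/2$. If a unit vector $v$ satisfied (8), there would be an $\eta r$-sparse $v''$ with $\|v-v''\|\le\eta'$. Then

$$0.9\,\eta\le\eta\|v''\|\le\|B^Tv''\|+|\bar x\circ v''|_1\le\gamma+(1+\sqrt2)\Lambda\eta'\le0.75\,\eta.$$

This contradiction proves $({\rm N}_\gamma)$. $\square$

Under (c), every FB Newton matrix on a ball of dimension-free radius has a dimension-free condition number. On the same ball, the merit function $\frac12\|E_{\rm FB}\|^2$ has no stationary point other than $\bar\omega$.

In the next application, existence and boundedness of the solution are conclusions. Consider the complementarity problem

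$$y\in\mathcal K,\qquad My+q\in\mathcal K,\qquad\langle y,My+q\rangle=0. \tag{18}$$

**Corollary 13.** *Let $\Lambda\ge2$ and $n_j\le\Lambda$ for all $j$. Let $M$ be a fixed symmetric matrix with $0\preceq M\preceq I$ and $\langle v,Mv\rangle\ge\|v\|^2/\Lambda$ for all $(r/\Lambda)$-sparse $v$. Let $q_0=x_0-My_0$, where $\|x_0\|,\|y_0\|\le\Lambda$ and $x_0-e/(\Lambda\sqrt r)\in\mathcal K$.*

*There is $\sigma_0(\Lambda)>0$, and for each $\sigma\in(0,\sigma_0]$ there is $\gamma=\gamma(\Lambda,\sigma)>0$, with the following property. If $q\sim N(q_0,\sigma^2I/r)$, then with probability at least $1-\gamma^{-1}\exp(-\gamma r)$:*

*(a) problem (18) has a unique solution $\bar y$, and $\langle v,Mv\rangle\ge\gamma\|v\|^2$ whenever $(M\bar y+q)\circ v=0$;*

*(b) the iteration $y^{k+1}=\Pi(y^k-My^k-q)$, started at zero, satisfies $\|y^k-\bar y\|\le(1-\gamma)^k\|\bar y\|$.*

*Proof.* Put $B=M^{1/2}$, and let $c_0,C,C'$ denote positive constants depending only on $\Lambda$. After the $\lfloor r/\Lambda\rfloor$ largest blocks of a vector $y$ are removed, the remainder has norm at most $\sqrt{\Lambda/r}\,|y|_1$. The hypothesis on $M$ therefore gives $\|y\|\le C(\|By\|+|y|_1/\sqrt r)$. For $y\in\mathcal K$, it follows that

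$$\langle q_0,y\rangle\ge\frac{|y|_1}{\Lambda\sqrt{2r}}-\Lambda\|By\|\ge2c_0\|y\|-C\|By\|,$$

where we may take $c_0\le1$.

Let $\sigma_0=c_0/(2\Lambda)$. Except with probability $\exp(-r)$, we have $\|q-q_0\|\le c_0$. Then $\frac12\|By\|^2+\langle q,y\rangle\ge c_0\|y\|-C'$ on $\mathcal K$. The minimizers of this function over $\mathcal K$ are the solutions of (18). Hence solutions exist and have norm at most $C'/c_0$.

Take $f(\zeta)=\frac12\|\zeta\|^2$ and $g(\zeta)=B\zeta+q_1$, where $q_1\sim N(q_0,\sigma^2(I-M)/(2r))$. Independently, take $(c,b)\sim N(0,\sigma^2I/(2r))$. The KKT system reduces to $\zeta=By-c$ and (18) with $q=q_1+b-Bc$, and this $q$ has the required law.

Condition on $q_1$. Since $H=I$, both $({\rm S}_{1/\Lambda})$ and $({\rm N}^{\rm sp}_{1/\Lambda})$ hold. We apply Theorem 12 with a larger size constant $\Lambda'(\Lambda)$. It gives $({\rm N}_{\gamma_1})$ and $({\rm R}_{\gamma_1})$ for some $\gamma_1(\Lambda,\sigma)>0$, except with exponentially small probability. This proves (a).

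For (b) we use the usual error bound argument. The iteration map is a composition of two firmly nonexpansive maps. With $\Delta_k=\|y^{k+1}-y^k\|$, this gives

$$\|y^{k+1}-\bar y\|^2+\tfrac12\Delta_k^2\le\|y^k-\bar y\|^2.$$

The point $y^{k+1}$ solves (18) with $q$ replaced by $q+(I-M)(y^{k+1}-y^k)$. If $\Delta_k\le\gamma_1$, then $({\rm R}_{\gamma_1})$ gives $\|y^{k+1}-\bar y\|\le\Delta_k/\gamma_1$. Otherwise we use $\|y^{k+1}-\bar y\|\le\|\bar y\|\le\Lambda'$. In both cases $\|y^{k+1}-\bar y\|\le\Lambda'\Delta_k/\gamma_1$, and (b) follows. $\square$

For $\mathcal K=\mathbb R^r_+$, part (a) says that the principal submatrix of $M$ on the support of $\bar y$ is well conditioned, whatever the size of that support. After scaling, the hypothesis on $M$ holds for the Gram matrix of any matrix of bounded norm with the restricted isometry property at sparsity proportional to $N$. Normalized random sign matrices of proportional dimensions are examples [20]. The vector $q_0$ may be chosen after $M$ is known.

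The noise cannot be omitted, and the constants must deteriorate at least exponentially in $\sigma^{-2}$.

**Example 14.** Let $r$ be even and $\mathcal K=\mathbb R^r_+$. Let $h$ have $r/2$ entries $1/\sqrt r$ and $r/2$ entries $-1/\sqrt r$. Put $M=I-hh^T$ and $q_0=-e/\sqrt r$. The hypotheses of Corollary 13 hold with $\Lambda=2$, $x_0=e/\sqrt r$, and $y_0=2x_0$. For $q=q_0$, every $y=e/\sqrt r+th$ with $|t|\le1$ solves (18).

For fixed small $\sigma>0$, the solution is $\bar y=\Pi(th-q)$, where $t$ solves $\langle h,\Pi(q-th)\rangle=\langle h,q\rangle$. As $r\to\infty$, the right side tends to zero. The left side is monotone in $t$ and, by the law of large numbers, tends to a strictly decreasing odd function. Hence $t\to0$ in probability.

The least eigenvalue of $M$ on the support of $\bar y$ equals the fraction of zero entries of $\bar y$. This fraction tends to $\mathbb P(N(0,1)>1/\sigma)\le\exp(-1/(2\sigma^2))$.

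## 6. Conclusions

We considered convex SOCPs satisfying Assumption 2, with Gaussian noise of fixed size in the canonical parameters. At bounded KKT points satisfying the uniform second-order condition, with high probability only nearly sparse approximate dependences remain among the active constraints. The equivalence of [1] then holds with dimension-free constants, and nondegeneracy is needed only on small sets of cones.

The constants in the proof are very poor, and we have not tried to optimize them. We also do not obtain a dimension-free radius of quadratic convergence for Newton's method. The argument uses the bounded dimension of the cones, and it uses the second-order condition in full. For linear SOCPs with all $n_j\ge3$, we do not know whether that condition can likewise be replaced by a sparse version.
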